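# Relative-Error Approximation Schemes for Univariate Convex Stochastic Dynamic Programs with Additive Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halman, Klabjan, Li, Orlin and Simchi-Levi gave a fully polynomial time approximation scheme (FPTAS) for finite-horizon convex stochastic dynamic programs with one bounded integer state variable. We extend their theorem from a path of periods to any finite Markov chain that eventually stops, provided that the dynamics on cycles are additive, as in inventory and cash management. The expected horizon may be exponential in the input size. Our deterministic algorithm finds a policy of cost at most $(1+\epsilon)\mathrm{OPT}+\eta$ in time polynomial in the input size, $1/\epsilon$ and $\log(1/\eta)$. The term $\eta$ can be removed in time polynomial also in the length of the answer. For irreducible chains with additive dynamics, the $(\epsilon,\eta)$ guarantee holds for long-run average cost as well. Without additivity, deciding whether $\mathrm{OPT}=0$ is NP-hard. For monotone programs given by oracles, no such extension exists.

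## 1 Introduction

**Dynamic programs with cycles.** A finite-horizon dynamic program (DP) visits each period once, so its value functions can be computed one at a time. Many models instead have finitely many environments, called *worlds*, that recur according to a Markov chain. With a scalar state $I$ and an action $x$, the optimal costs solve

$$z_s(I)=\min_x\Big\{g_s(I,x)+\sum_{j\in J_s}\pi_j\,z_{s_j}(f_j(I,x))\Big\}.\tag{1}$$

In world $s$ the controller pays $g_s(I,x)$. Outcome $j$ then occurs with probability $\pi_j$ and leads to world $s_j$ and state $f_j(I,x)$. With the remaining probability the process stops. Discounting by $\gamma$ amounts to stopping with probability $1-\gamma$. When the data are written in binary, both the number of states and the expected horizon $H$ can be exponential in the input size.

**Earlier work.** Building on [HKM+09], Halman, Klabjan, Li, Orlin and Simchi-Levi [HKL+14, Theorem 3.2] proved that univariate convex and monotone DPs with explicitly listed periods admit an FPTAS. They allow Markov-modulated data within a finite horizon, and their Section 11 asks which other recursive structures can be handled. Later work accelerated the convex scheme [HNO15], allowed continuous vector actions [HN19], and introduced combined relative and additive guarantees for continuous states [HN22]. Chen, Dawande and Janakiraman [CDJ14] obtained a pseudopolynomial additive scheme in fixed dimension.

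All these algorithms proceed period by period. To apply them to (1), one must unroll the cycles at least on the order of $H$ times. Infinite-horizon dual dynamic programming [JL23] also has bounds that grow polynomially with the effective horizon, and its error is additive. For the related model of one-counter Markov decision processes, the approximation algorithms of [BBEK11, BKNW12] take exponential time.

**Our results.** We obtain relative-error guarantees in time polylogarithmic simultaneously in the horizon, the number of states and the range of the costs. The state is always scalar and bounded, and costs are nonnegative.

- Theorem 3.1 treats integer convex DPs on any finite chain that eventually stops. Worlds on cycles must be *additive*: transitions have the form $I+x+d$, and costs and constraints are separable in $I$, $x$ and $I+x$. Other worlds may be as general as in [HKL+14]. We compute a deterministic stationary policy of cost at most $(1+\epsilon)z+\eta$, with polynomial dependence on $\log(1/\eta)$. We also obtain a purely relative guarantee in time polynomial in the lengths of the input and the answer. The convex case of [HKL+14, Theorem 3.2] is the special case of a path.
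- Theorem 3.2 gives the $(\epsilon,\eta)$ guarantee for average cost, for irreducible chains of additive worlds.
- Theorem 3.3 approximates the values of continuous polyhedral programs with arbitrary affine dynamics and vector actions, given a Lipschitz bound on the value functions written in binary.
- Theorem 3.4 shows that the purely relative guarantee fails for general integer cycles unless P = NP. It also shows that the monotone case of [HKL+14] has no analogous extension.

**Our approach.** We avoid Bellman iteration and search directly for a *supersolution*, a function that dominates its own Bellman update. Supersolutions are preserved by multiplication by a factor at least one, and by Minkowski averaging of epigraphs. If an epigraph is described by its support function, with slopes on a logarithmic scale, these two operations together become convolution. We may therefore smooth the value function while paying a relative error only once. The smoothed support function is exponentially close to a polynomial of low degree. A second convolution shows that it suffices to test this polynomial at polynomially many slopes, which leaves a small convex program.

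Several ingredients have precedents. Krylov [Kry00] smooths solutions of Bellman equations by averaging perturbed solutions. Legat and Jungers [LJ21] use polynomial support functions to compute controlled invariant sets. We also use Landau's polynomial kernel [Lan08], the moment identity for B-splines [Sch46] that underlies dithered quantization [GS93], generalized base-stock policies [Kar58], and rounding with a common random shift [BTV99]. Our contribution is the use of cost scaling both to produce and to verify a succinct supersolution.

**Applications.** The following problems fit the model when feasible actions keep the state in a given bounded interval.

1. *Single-item inventory control* with convex procurement, holding and backlogging costs, capacities, and seasonal or Markov-modulated demand (Theorems 3.1 and 3.2).
2. *Cash management* with convex transaction and balance costs over an infinite horizon (the same theorems).
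3. *Continuous storage management* with leakage, random yields and several controls, when the data are polyhedral and a Lipschitz bound is known (Theorem 3.3).

**Organization of the paper.** Section 2 collects tools, and Section 3 states the model and results. Section 4 develops a calculus for support functions, which Section 5 uses to compute supersolutions. Section 6 proves the main theorem. Section 7 treats average cost and continuous states. The hardness proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Write $x^+=\max\{x,0\}$, and let $\log$ have base two. A function on an integer interval is *convex* if its linear interpolation is convex. Inequalities between families of functions hold componentwise and pointwise.

The tolerances $\epsilon,\eta$ lie in $(0,1]$. *Polynomial* means polynomial in the binary input size, $1/\epsilon$ and $\log(1/\eta)$. A function is *computable* if it can be evaluated deterministically at a rational point, within any $\beta>0$, in time polynomial also in the size of the point and $\log(1/\beta)$.

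### 2.2 Computational tools

We use two standard facts.

**Fact 2.1** (see [GLS88, Theorem 4.3.13]). *Let $P$ be a nonempty polytope given by rational inequalities. Let $F$ be a computable convex function on the ambient space, with a known Lipschitz constant of polynomial bit length. A rational point of $P$ minimizing $F$ within $\beta$ can be found in time polynomial also in $\log(1/\beta)$.*

The cited theorem returns a nearly feasible point. To obtain exact feasibility, apply it in the affine hull of $P$ and move to a nearest point of $P$ in the maximum norm.

**Fact 2.2** (real root isolation [BPR06]). *For rational polynomials $q_i$ listed by their coefficients, $\max_{0\le u\le B}\min_i q_i(u)$ can be computed within $\beta$ in time polynomial in the size of the data and $\log(1/\beta)$.*

If $B$ is polynomially bounded, Fact 2.2 also applies to the functions $e^{-u}q_i(u)$, by Taylor expansion.

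The next lemma adapts $K$-approximation sets to inexact evaluations.

**Lemma 2.3 (Compression).** *Let $F$ be computable and convex on an integer interval in $[-U,U]$, with $0\le F\le R$ and $U,R\ge1$. In time polynomial also in $\log U$ and $\log R$, one can construct a convex piecewise-linear $\tilde F$ with integer breakpoints such that*

$$F\le\tilde F\le(1+\epsilon)F+\eta.$$

*The size of $\tilde F$ is bounded by a polynomial in $1/\epsilon$ and $\log(UR/\eta)$ alone.*

*Proof.* Put $\beta=\eta/(10U^2)$. Let $F_1(I)$ be the result of evaluating $F(I)+\beta(I^2+1)$ within $\beta/2$. The second differences of $F_1$ are at least $2\beta-4(\beta/2)=0$. Thus $F_1$ is convex, and $F+\beta/2\le F_1\le F+\eta/4$.

By [HKL+14, Theorem 4.4], binary search finds $O(\epsilon^{-1}\log(R/\beta))$ points whose interpolant lies between $F_1$ and $(1+\epsilon)F_1$. Round the values at these points up to multiples of $\eta/2$, and take their lower convex hull. It stays above $F_1$ by convexity. ∎

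## 3 Model statement

There are $m$ worlds. World $s$ has a state space $\mathcal S_s$, a set $Q_s$ of feasible state-action pairs, a cost $g_s\ge0$, and an explicit outcome list $J_s$. Every state has a feasible action, and $f_j(Q_s)\subseteq\mathcal S_{s_j}$. The probabilities $\pi_j$ are positive rationals with $\sum_{j\in J_s}\pi_j\le1$. The *world graph* has the arcs $s\to s_j$.

Except when treating average cost, we assume that the process stops almost surely from every world. Let $H\ge1$ be the largest expected number of periods. It is obtained from a linear system, so $\log H$ is polynomial in the input size.

Let $\mathcal T$ be the Bellman operator on the right of (1). It is monotone, and $\mathcal T(v+\tau)\le\mathcal Tv+\tau$ for $\tau\ge0$. The optimal cost $z$ is its unique bounded fixed point and is the uniform limit of $\mathcal T^n0$. If $v$ is bounded and a stationary policy has expected total cost $C$, summing along its trajectories gives

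$$g_s+\sum_j\pi_jv_{s_j}\circ f_j\le v_s+\tau\ \text{ at all of its actions}\quad\Longrightarrow\quad C\le v+H\tau.\tag{2}$$

Our first two conditions are those of convex DP in [HKL+14], with costs averaged over outcomes.

**Condition 1.** *Each $\mathcal S_s$ is a finite integer interval. The set $Q_s$ consists of the integer pairs satisfying given integer bounds on $I$, $x$, $I+x$ and $I-x$. All bounds are written in binary and lie in $[-U,U]$, where $U\ge1$.*

**Condition 2.** *We have $f_j(I,x)=a_jI+b_jx+d_j$, with integer coefficients and $b_j\in\{-1,0,1\}$. Moreover,*

$$g_s(I,x)=h_s(I)+c_s(x)+\sum_j r_{s,j}(f_j(I,x)).$$

*The univariate functions are convex. They are given by oracles whose values are rationals with a known polynomial bound on their size.*

**Condition 3.** *Every world on a directed cycle, including a loop, is* additive*. This means that $a_j=b_j=1$ for all its outcomes, and*

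$$Q_s=\{(I,x):I\in\mathcal S_s,\ x\in X_s,\ I+x\in Y_s\},\qquad g_s(I,x)=h_s(I)+c_s(x)+r_s(I+x).$$

*Here $X_s,Y_s$ are integer intervals, $Y_s+d_j\subseteq\mathcal S_{s_j}$, and $h_s,c_s,r_s$ are nonnegative convex functions given by such oracles.*

Our main result is the following.

**Theorem 3.1.** *Under Conditions 1–3, there are deterministic algorithms for the following tasks.*

*(a) In time polynomial in the input size, $1/\epsilon$ and $\log(1/\eta)$, compute a deterministic stationary policy, whose cost we denote by $C$, and explicit convex piecewise-linear functions $\tilde z_s$ such that, in every world and state,*

$$z\le C\le\tilde z\le(1+\epsilon)z+\eta.$$

*(b) Let $z^*$ be the optimal cost from a given world and state. In time polynomial in the input size, decide whether $z^*=0$, and if so find a zero-cost policy. Otherwise find a policy, and an upper bound on its cost that is at most $(1+\epsilon)z^*$, in time polynomial in the input size, $1/\epsilon$ and $(\log(1/z^*))^+$.*

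The dependence on $z^*$ cannot be avoided when the answer is written as a fraction, because every rational in $[z^*,2z^*]$ has denominator at least $1/(2z^*)$. Very small values do occur. If $N$ units of stock are consumed at one per period, each purchased unit costs one, and $\gamma=1/2$, then $z^*=2^{1-N}$.

Part (b) is an FPTAS in the ordinary sense on every class of instances whose nonzero optima are at least $2^{-\mathrm{poly}}$. This holds whenever every policy incurs some cost, with positive probability, within polynomially many periods. It also holds on acyclic graphs, where Condition 3 is vacuous. Hence Theorem 3.1 contains the convex case of the main theorem of [HKL+14].

**Theorem 3.2.** *Suppose that Conditions 1 and 2 hold, all worlds are additive, the process never stops, and the world graph is strongly connected. Let $\rho^*$ be the optimal long-run average cost. In polynomial time one can compute a deterministic stationary policy with average cost $\rho$, and explicit functions $\tilde\rho_s$, such that $\rho^*\le\rho\le\tilde\rho\le(1+\epsilon)\rho^*+\eta$ from every world and state.*

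A program is *polyhedral* if each $\mathcal S_s\subseteq[-U,U]$ is a closed real interval, each $Q_s$ is a polytope given by rational inequalities, each $f_j$ is rational and affine, and each $g_s\ge0$ is the maximum of listed rational affine functions. The action dimension is part of the input.

**Theorem 3.3.** *Consider a polyhedral program, together with a number $\Lambda\ge1$ in binary such that every $z_s$ is $\Lambda$-Lipschitz. For any world $s$ and rational state $I$, a number between $z_s(I)$ and $(1+\epsilon)z_s(I)+\eta$ can be computed in polynomial time.*

**Theorem 3.4.** *(a) Under Conditions 1 and 2 alone, deciding whether $z^*=0$ is NP-hard. (b) For one-world programs with nondecreasing costs and nondecreasing oracle transitions, deterministically finding a number in $[z^*,2z^*+1]$ requires $\Omega(H)$ queries in the worst case.*

## 4 Calculus of profiles

Throughout Sections 4 and 5 the program is polyhedral. Its value functions are convex and continuous, as uniform limits of convex piecewise-linear functions.

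**Definition 4.1.** *The* profile *of a family $F=(F_s)$ of continuous functions is*

$$F^\#_{s,\sigma}(u)=\max_{I\in\mathcal S_s}\{\sigma I-e^uF_s(I)\},\qquad \sigma\in\{-1,1\},\ u\in\mathbb R.$$

*Conversely, a family $\psi=(\psi_{s,\sigma})$ of continuous functions on $[0,B]$ induces*

$$V_B[\psi]_s(y)=\max_{\sigma=\pm1,\ 0\le u\le B}e^{-u}\big(\sigma y-\psi_{s,\sigma}(u)\big).$$

The following rules are immediate.

1. $V_B[\psi]_s(y)$ is jointly convex in $(\psi,y)$ and 1-Lipschitz in $y$.
2. Both operations reverse inequalities.
3. For $\tau\ge0$, $(F+\tau)^\#(u)=F^\#(u)-\tau e^u$ and $V_B[\psi-\tau]\le V_B[\psi]+\tau$.
4. $(V_B[\psi])^\#\le\psi$ on $[0,B]$.
5. If $F\ge0$, then $F^\#$ is nonincreasing.

We also have

$$(\mathcal TF)^\#_{s,\sigma}(u)=\max_{(I,x)\in Q_s}\Big\{\sigma I-e^u\Big[g_s(I,x)+\sum_j\pi_jF_{s_j}(f_j(I,x))\Big]\Big\}.\tag{3}$$

The next lemma is the central observation. It shows that averaging shifted profiles introduces no Bellman error.

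**Lemma 4.2 (Averaging).** *Let $\xi$ be a bounded nonnegative random variable. If $\chi(u)\ge E\,F^\#(u+\xi)$ on $[0,B]$, then for every $u$,*

$$(\mathcal TV_B[\chi])^\#(u)\ge E\,(\mathcal TF)^\#(u+\xi).$$

*Proof.* Fix $s,\sigma,u$. Let $(I_\xi,x_\xi)$ be the lexicographically smallest maximizer in (3) at $u+\xi$, which is a measurable choice. Its mean $(\bar I,\bar x)$ belongs to $Q_s$.

Fix an outcome $j$ and put $y_\xi=f_j(I_\xi,x_\xi)$. Since $f_j$ is affine, $\bar y:=Ey_\xi=f_j(\bar I,\bar x)$. For each sign $\sigma'$ and each $u'\in[0,B]$, the hypothesis gives

$$\chi_{s_j,\sigma'}(u')\ge\sigma'\bar y-e^{u'}E\big[e^\xi F_{s_j}(y_\xi)\big].$$

Hence $V_B[\chi]_{s_j}(\bar y)\le E[e^\xi F_{s_j}(y_\xi)]$. Since $g_s$ is convex and nonnegative and $\xi\ge0$, we also have $g_s(\bar I,\bar x)\le E[e^\xi g_s(I_\xi,x_\xi)]$. Using $(\bar I,\bar x)$ as a candidate in (3) now gives

$$(\mathcal TV_B[\chi])^\#_{s,\sigma}(u)\ge E\Big\{\sigma I_\xi-e^{u+\xi}\Big[g_s(I_\xi,x_\xi)+\sum_j\pi_jF_{s_j}(f_j(I_\xi,x_\xi))\Big]\Big\}.$$

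The right side equals $E(\mathcal TF)^\#_{s,\sigma}(u+\xi)$. ∎

For $\Lambda\ge1$, define

$$(\mathcal T_\Lambda v)_s(y)=\min_{I\in\mathcal S_s}\{\Lambda|y-I|+(\mathcal Tv)_s(I)\},\qquad y\in\mathcal S_s.$$

This is the Bellman operator of the program in which the controller may first move the state at unit price $\Lambda$. That program has the same $H$.

**Definition 4.3.** *A family $\psi$ is a* $\tau$-certificate *on $[0,A]$ if $\psi(u)\le(\mathcal TV_A[\psi])^\#(u)+\tau e^u$ for all $u\in[0,A]$.*

**Proposition 4.4.** *The maximum of finitely many $\tau$-certificates is a $\tau$-certificate. If $\psi$ is a $\tau$-certificate and $v=V_A[\psi]$, then*

$$\mathcal T_1v\le v+\tau+2Ue^{-A}.$$

*Proof.* The map $\psi\mapsto(\mathcal TV_A[\psi])^\#$ preserves inequalities, which proves the first assertion.

For the second, put $F=\mathcal Tv$ and fix $y\in\mathcal S_s$. For each slope $p=\sigma e^{-u}$ with $u\in[0,A]$, the certificate inequality gives

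$$v_s(y)\ge\min_{I\in\mathcal S_s}\{p(y-I)+F_s(I)\}-\tau.$$

The minimum is $2U$-Lipschitz in $p$, and every $p\in[-1,1]$ lies within $e^{-A}$ of one of these slopes. Since $F_s$ is convex and continuous, the minimax theorem yields

$$v_s(y)+\tau+2Ue^{-A}\ge\max_{|p|\le1}\min_I\{p(y-I)+F_s(I)\}=\min_I\{|y-I|+F_s(I)\}.\qquad∎$$

## 5 From profiles to dynamic programming

**Theorem 5.1.** *Given a polyhedral program and $\Lambda\ge1$ in binary, one can construct in polynomial time computable, convex, $\Lambda$-Lipschitz functions $v_s$ such that, on the state spaces,*

$$0\le v\le(1+\epsilon)z+\eta\qquad\text{and}\qquad\mathcal T_\Lambda v\le v+\eta.$$

No Lipschitz assumption on $z$ is needed here. After dividing the costs and $\eta$ by $\Lambda$, we may assume $\Lambda=1$. Let $G\ge1$ bound the costs, and set

$$\delta=\frac1{\lceil6/\epsilon\rceil},\qquad\tau=\frac{\eta}{7H},\qquad A=\lceil\log(2U/\tau)\rceil,\qquad B=A+1,\qquad R=U+3^BGH,$$

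$$\beta=\Big(\frac{\delta}{8B}\Big)^2,\qquad n=\beta^{-1}\Big\lceil\log\frac{4BR}{\delta\tau}\Big\rceil,\qquad k=2n+1.$$

The integers $A$ and $k$ are polynomially bounded, and $|z^\#|\le R$ on $[0,B]$.

Let $\mathcal P$ be the box of families of polynomials of degree less than $k$ whose coefficients have absolute value at most $M_0=2BR4^n/\delta$. On the grid $\Gamma=[0,A+\delta]\cap(\delta/k)\mathbb Z$, define the *defect*

$$\Phi(\psi)=\max_{s,\ \sigma,\ u\in\Gamma}e^{-u}\Big(\psi_{s,\sigma}(u)-(\mathcal TV_{A+\delta}[\psi])^\#_{s,\sigma}(u)\Big).$$

We first show that a good polynomial family exists.

**Proposition 5.2.** *Some $\psi^\circ\in\mathcal P$ satisfies $\Phi(\psi^\circ)\le\tau$ and $\psi^\circ(u)\ge z^\#(u+\delta)-\tau/2$ for all $u\in[0,A+\delta]$.*

*Proof.* Define

$$\kappa(t)=\Big(1-\Big(\frac{t-\delta/2}{2B}\Big)^2\Big)^n,\qquad\kappa_0=\int_0^\delta\kappa(t)\,dt,\qquad\psi^\circ(u)=\frac1{\kappa_0}\int_0^Bz^\#(t)\kappa(t-u)\,dt.$$

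On $[\delta/4,3\delta/4]$ we have $\kappa\ge(1-\beta)^n$. Therefore $\kappa_0\ge(\delta/2)(1-\beta)^n\ge(\delta/2)2^{-n}$. For $t\in[0,B]$, the absolute values of the coefficients of $u\mapsto\kappa(t-u)$ sum to at most $2^n$. Thus $\psi^\circ\in\mathcal P$.

Let $\xi$ have density $\kappa/\kappa_0$ on $[0,\delta]$, and put $\phi(u)=Ez^\#(u+\xi)$. For $u\in[0,A+\delta]$, this is exactly the contribution of $t\in[u,u+\delta]$ to $\psi^\circ(u)$. On $[-B,B]\setminus[0,\delta]$ we have $0\le\kappa\le(1-4\beta)^n$. Consequently,

$$|\psi^\circ(u)-\phi(u)|\le\frac{2BR}{\delta}\Big(\frac{1-4\beta}{1-\beta}\Big)^n\le\frac{2BR}\delta\,2^{-\beta n}\le\frac\tau2.$$

Lemma 4.2, applied with $F=z=\mathcal Tz$, gives $(\mathcal TV_{A+\delta}[\phi])^\#\ge\phi$. By rules 2 and 3,

$$(\mathcal TV_{A+\delta}[\psi^\circ])^\#(u)\ge\phi(u)-\tfrac\tau2e^u\ge\psi^\circ(u)-\tau e^u.$$

Hence $\Phi(\psi^\circ)\le\tau$. Finally, $\phi(u)\ge z^\#(u+\delta)$ by rule 5. ∎

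The defect tests only grid points. We pass to all points by means of the classical B-spline identity, whose proof we include.

**Lemma 5.3** (cf. [Sch46, GS93]). *Let $\zeta$ be a sum of $k$ independent uniform variables on $[0,\delta/k]$. For every real $u$ there is a random variable $\xi_u\in[0,\delta]$ such that $u+\xi_u\in(\delta/k)\mathbb Z$ and $Eq(\xi_u)=Eq(\zeta)$ for every polynomial $q$ of degree less than $k$.*

*Proof.* Rescale so that $\delta/k=1$. The density $M$ of $\zeta$ is continuous and supported on $[0,k]$. Its Fourier transform $((1-e^{-\mathrm i\omega})/(\mathrm i\omega))^k$ vanishes to order $k$ at each nonzero multiple of $2\pi$. The transform of $qM$ is a linear combination of derivatives of order less than $k$, so it vanishes there too.

The continuous periodic function $u\mapsto\sum_{i\in\mathbb Z}q(i-u)M(i-u)$ therefore has only a constant Fourier coefficient, and equals $\int qM$. Set $\Pr[\xi_u=i-u]=M(i-u)$. The case $q=1$ shows that these probabilities sum to one. ∎

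**Proposition 5.4.** *If $\psi\in\mathcal P$ and $\Phi(\psi)\le2\tau$, then $\bar\psi(u):=E\psi(u+\zeta)$ is a $4\tau$-certificate on $[0,A]$.*

*Proof.* Fix $u\in[0,A]$, and put $F=V_{A+\delta}[\psi]$. For every $u'\in[0,A]$, rule 4 and Lemma 5.3 give

$$EF^\#(u'+\xi_u)\le E\psi(u'+\xi_u)=\bar\psi(u').$$

Thus Lemma 4.2 applies on $[0,A]$ with $\chi=\bar\psi$ and $\xi=\xi_u$. Since $u+\xi_u\in\Gamma$ and $e^\delta\le2$,

$$(\mathcal TV_A[\bar\psi])^\#(u)\ge E(\mathcal TF)^\#(u+\xi_u)\ge E\big[\psi(u+\xi_u)-2\tau e^{u+\xi_u}\big]\ge\bar\psi(u)-4\tau e^u.\qquad∎$$

Put $M_1=kM_0B^k$, which bounds $|\psi|$ on $[0,B]$ for every $\psi\in\mathcal P$.

> **Algorithm 1: Supersolution**
>
> 1. For each world $s$, sign $\sigma$ and $a\in\{\delta,2\delta,\dots,A+\delta\}$, find a family $\psi\in\mathcal P$ that minimizes, within $\tau$,
> $$\Omega(\psi)=\frac{2M_1+1}{\tau}\,(\Phi(\psi)-\tau)^+-\min_{0\le u\le a}\psi_{s,\sigma}(u).$$
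> 2. For each family found, compute $\bar\psi(u)=E\psi(u+\zeta)$.
> 3. Let $\Psi$ be the pointwise maximum of the families $\bar\psi$.
> 4. Return $v=V_A[\Psi]+5H\tau$.

*Proof of Theorem 5.1.* We begin with the running time. By (3) and rule 1, $-(\mathcal TV_{A+\delta}[\psi])^\#_{s,\sigma}(u)$ is the minimum over $(I,x)\in Q_s$ of a function jointly convex in $(\psi,I,x)$. It is therefore convex in $\psi$, and it is computable by Facts 2.1 and 2.2. The grid has polynomial size, so $\Phi$ and $\Omega$ are convex and computable.

The Lipschitz constants involved are bounded by products of $e^B$, $kB^k$, $(2M_1+1)/\tau$ and quantities of polynomial bit length read from the input. Fact 2.1 thus implements Step 1 in polynomial time. Step 2 is exact rational arithmetic with the first $k$ moments of $\zeta$. The output is computable by Fact 2.2, and is convex and 1-Lipschitz by rule 1.

Now consider a family found in Step 1. By Proposition 5.2,

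$$\Omega(\psi)\le\tau-\min_{[0,a]}\psi^\circ_{s,\sigma}\le\min\{M_1+1,\ 2\tau-z^\#_{s,\sigma}(a+\delta)\}.$$

The first bound forces $\Phi(\psi)\le2\tau$. The second gives

$$\min_{[0,a]}\psi_{s,\sigma}\ge z^\#_{s,\sigma}(a+\delta)-2\tau.\tag{4}$$

Propositions 5.4 and 4.4 show that $w=V_A[\Psi]$ satisfies $\mathcal T_1w\le w+5\tau$. Applying (2) to a greedy policy for $\mathcal T_1$, whose cost is nonnegative, gives $v=w+5H\tau\ge0$. Moreover, $\mathcal T_1v\le v+5\tau\le v+\eta$.

For the upper bound, fix $s,\sigma$ and $u\in[0,A]$. Let $a$ be the multiple of $\delta$ in $[u+\delta,u+2\delta)$; then $a\le A+\delta$. By (4) and rule 5, every $y\in\mathcal S_s$ satisfies

$$\Psi_{s,\sigma}(u)\ge z^\#_{s,\sigma}(u+3\delta)-2\tau\ge\sigma y-e^{u+3\delta}z_s(y)-2\tau.$$

It follows that $w\le e^{3\delta}z+2\tau$. Since $e^{3\delta}\le1+\epsilon$, we obtain $v\le(1+\epsilon)z+7H\tau=(1+\epsilon)z+\eta$. ∎

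## 6 An approximation scheme for integer convex DP

### 6.1 Two structural lemmas

The first lemma is the convexity invariant of [HKL+14, Theorem 8.1].

**Lemma 6.1.** *Under Conditions 1 and 2, $\mathcal T$ preserves convexity on the integer state spaces. In particular, $z$ is convex. For explicit convex piecewise-linear $v$, the value $(\mathcal Tv)_s(I)$ and a minimizing action can be found by binary search.*

*Proof.* Extend each univariate function from its integer domain to a convex function on $\mathbb R$ with integer breakpoints. The Bellman objective becomes jointly convex, so its minimum over real feasible $x$ is convex in $I$. For integer $I$, the feasible interval has integer endpoints. The objective has integer breakpoints in $x$ because $b_j\in\{-1,0,1\}$. The real and integer minima therefore agree. ∎

Let $c$ be convex and piecewise linear on $X=[x_0,x_\nu]$, with slope $\lambda_i$ on $[x_{i-1},x_i]$. A *threshold rule* moves the state $I$ to the level

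$$y_\theta(I)=\max\Big\{I+x_0,\ \max_{1\le i\le\nu}\min\{\theta_i,\,I+x_i\}\Big\}.\tag{5}$$

A *threshold policy* uses one such rule in each world.

**Lemma 6.2.** *Let $q$ be continuous and convex on a compact interval $Y$. Suppose each $\theta_i\in Y$ minimizes $q(y)+\lambda_iy$ within $\tau$. If $Y\cap(I+X)\neq\emptyset$, then $y_\theta(I)$ belongs to this set and minimizes $c(y-I)+q(y)$ over it within $\tau$.*

*Proof.* Write $y=y_\theta(I)$. Clearly $y\in I+X$. Since $I+x_0\le\max Y$ and $I+x_\nu\ge\min Y$, also $y\in Y$. Let $y^*$ be optimal, and suppose $y^*\ne y$.

If $y^*>y$, choose $i$ with $I+x_{i-1}\le y<I+x_i$. Then (5) gives $\theta_i\le y$. If $y^*<y$, then $y>I+x_0$, and we choose $i$ with $y=\min\{\theta_i,I+x_i\}$.

In both cases $y$ lies between $\theta_i$ and $y^*$, and $c(y-I)-c(y^*-I)\le\lambda_i(y-y^*)$. Convexity and the choice of $\theta_i$ give $q(y)+\lambda_iy\le q(y^*)+\lambda_iy^*+\tau$. Adding the two inequalities proves the lemma. ∎

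### 6.2 Additive programs

**Proposition 6.3.** *Theorem 3.1(a) holds when all worlds are additive, with a threshold policy that has integer thresholds.*

*Proof.* Put $\epsilon_1=\epsilon/8$ and $\eta_1=\eta/8$.

*Relaxation.* Compress every $h_s,c_s,r_s$ by Lemma 2.3, with tolerances $\epsilon_1$ and $\eta_1/(3H)$. This can only increase the cost of a policy. The new integer optimum $\hat z$ satisfies

$$z\le\hat z\le(1+\epsilon_1)z+\eta_1.\tag{6}$$

We use the compressed functions from now on. Let $G\ge1$ bound their values. Since their breakpoints are integers, they are $G$-Lipschitz. Let $N$ be one plus the total number of linear pieces of the functions $c_s$, and put

$$\tau=\frac{\eta_1}{4HN},\qquad\Lambda=\frac{16G^2H}{\tau}.$$

Dropping integrality gives a polyhedral program. Its optimum is at most $\hat z$ at integer states and at most $3GH$ everywhere. Apply Theorem 5.1 to it with this $\Lambda$ and tolerances $\epsilon_1/N$ and $\tau$, obtaining $v$. For the rest of this proof, $\mathcal T$ is the operator of the relaxed program.

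*Removing the artificial move.* The function

$$q_s(y)=r_s(y)+\sum_j\pi_jv_{s_j}(y+d_j)$$

is convex and $(\Lambda+G)$-Lipschitz on $Y_s$. If the state $I=y-x$ increases by $t$ within $\mathcal S_s$, feasibility can be maintained by raising $y$ and lowering $x$ by a total of $t$. Decreases are symmetric. Hence $\mathcal Tv$ is $(\Lambda+2G)$-Lipschitz. It is also nonnegative, so

$$\frac{\Lambda}{\Lambda+2G}\,\mathcal Tv\le\mathcal T_\Lambda v\le v+\tau.$$

Since $v+\tau\le8GH$, this gives $\mathcal Tv\le v+2\tau$.

Use Fact 2.1 to compute rational thresholds as in Lemma 6.2, for $c_s$ and $q_s$ with tolerance $\tau$. By (2), the resulting real-valued policy costs at most $w:=v+3H\tau$. At integer states,

$$w\le\hat z+\frac{\epsilon_1\hat z+\eta_1}{N}.\tag{7}$$

*Rounding.* For $\omega\in[0,1)$, write $[y]_\omega=\lfloor y+\omega\rfloor$. Let $C^\omega$ be the cost of the integer policy obtained by applying $[\cdot]_\omega$ to all thresholds. This rounding commutes with minima, maxima and integer translations. By (5), from an integer initial state and for each outcome sequence, the rounded policy follows the rounding of the real trajectory.

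Take $\omega$ uniform. Then $[I]_\omega$, $[y]_\omega$ and $[y]_\omega-[I]_\omega$ have means $I$, $y$ and $y-I$, respectively. Each equals the floor or the ceiling of its mean. The costs are linear between consecutive integers, so rounding preserves expected cost. Thus, at integer states,

$$\hat z\le\int_0^1C^\omega\,d\omega\le w.$$

Each rounded threshold changes at most once as $\omega$ increases. The policy is therefore constant on each of at most $N$ intervals partitioning $[0,1)$. Choose $\omega$ inside a longest interval. Since $C^{\omega'}\ge\hat z$ for every $\omega'$, inequality (7) gives

$$C^\omega-\hat z\le N(w-\hat z)\le\epsilon_1\hat z+\eta_1$$

simultaneously in all worlds and integer states.

*Output.* Return this policy. Obtain $\tilde z$ by compressing $(1+\epsilon_1)w+\eta_1$ with tolerances $\epsilon_1,\eta_1$. Then $\tilde z\ge C^\omega$, and (6) and (7) imply

$$\tilde z\le(1+\epsilon_1)^4(z+4\eta_1)\le(1+\epsilon)z+\eta.\qquad∎$$

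### 6.3 Proof of Theorem 3.1

*Part (a).* Process the strongly connected components of the world graph in reverse topological order, with tolerances $\epsilon_0=\epsilon/(2m)$ and $\eta_0=\eta/(2m)$. An outcome that leaves the current component is treated as stopping, with the payment $\tilde z_{s_j}(f_j(I,x))$ already computed.

If the component contains a cycle, absorb these expected payments into $r_s$ and apply Proposition 6.3. Otherwise it is a single world $s$ without a loop. In that case use the minimizing action of Lemma 6.1, and obtain $\tilde z_s$ by compressing $(\mathcal T\tilde z)_s$.

Suppose that $C\le\tilde z\le Kz+\eta'$ on the components already processed, where $K\ge1$. The payments dominate the true continuation costs of our policy, so $C\le\tilde z$ also holds on the current component. A trajectory leaves the component at most once. Following an optimal policy of the original program therefore shows that the modified optimum is at most $Kz+\eta'$. Hence the new functions are at most $(1+\epsilon_0)(Kz+\eta')+\eta_0$. After at most $m$ components,

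$$\tilde z\le(1+\epsilon_0)^m(z+m\eta_0)\le(1+\epsilon)z+\eta.$$

Every function passed between components is an output of Lemma 2.3 and is bounded by $2z+1$. Their sizes thus have a common polynomial bound, and the total running time is polynomial.

*Part (b).* By convexity, $Z_s=\{I:z_s(I)=0\}$ is an integer interval, possibly empty. The family $(Z_s)$ is the largest family of state sets in which each state has a *free action*, meaning an action of cost zero all of whose successors remain in the family.

We compute these intervals in the same component order. If some successor outside the current component has an empty interval, all intervals in the component are empty. Assume this does not happen. For a world on no cycle, $Z_s$ is the zero set of $(\mathcal Tv)_s$ with $v_{s_j}=\operatorname{dist}(\cdot,Z_{s_j})$. Lemma 6.1 and binary search find it.

In a cyclic component, the intervals are either all empty or all nonempty. Find the zero intervals of $h_s,c_s,r_s$ by binary search. Introduce variables for the endpoints $\ell_s\le\ell'_s$ of $Z_s$, and for the level $y=I+x$ chosen at each endpoint. Requiring these actions to be free gives a system of bounds and difference constraints with integer data, which is totally unimodular.

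In an integral solution, every integer between the endpoints also has a free action. Indeed, a convex combination gives a real one, and the admissible levels form an interval with integer endpoints. Maximizing $\sum_s(\ell'_s-\ell_s)$ by linear programming therefore finds the intervals $Z_s$, or shows by infeasibility that they are empty. Choosing free actions gives a zero-cost policy.

If $z^*>0$, run part (a) with relative tolerance $\epsilon/4$ and $\eta=2^{-1},2^{-2},2^{-4},\dots$. Stop when the estimate $\tilde z^*$ at the initial state satisfies $\eta\le\epsilon\tilde z^*/4$. This happens at the latest when $\eta\le\epsilon z^*/4$, and then

$$\tilde z^*\le\frac{1+\epsilon/4}{1-\epsilon/4}\,z^*\le(1+\epsilon)z^*.\qquad∎$$

## 7 Extensions

### 7.1 Average cost

Assume the hypotheses of Theorem 3.2. For a stationary policy, let $C^\gamma$ be its discounted cost and $\rho$ its average cost. The next lemma shows that a discount factor of polynomial bit length suffices, although there are exponentially many states.

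**Lemma 7.1.** *In polynomial time one can compute $\Delta\ge1$ such that every integer threshold policy, with any number of thresholds, satisfies*

$$|(1-\gamma)C^\gamma-\rho|\le(1-\gamma)\Delta\qquad(0<\gamma<1).$$

*Proof.* Let $\mu$ be the stationary distribution of the world chain, and let $H'$ be its largest expected hitting time. Put $\alpha=\min_{s,\,j\in J_s}\mu_s\pi_j$ and $M=m(2U+1)$, and let $G\ge1$ bound the costs. All these numbers have polynomial size.

By (5), each outcome maps states to states by a nondecreasing function with increments 0 or 1. Run two copies from $(s,I)$ and $(s,I+1)$ with the same outcomes. Until they merge, they occupy an adjacent pair, which we call a *link*. Let $P$ be the substochastic transition matrix on links, and give each link in world $s$ the weight $\mu_s$. For a fixed outcome, distinct surviving links have distinct images. Hence $\mu P\le\mu$.

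Call a link *mortal* if its copies merge with positive probability. The other links form a closed set that loses no mass. Since $\mu P\le\mu$, this set receives no flow from outside. Mortal links therefore merge almost surely, and their expected merging times satisfy $t=1+Pt$.

Adjoin a merged state with $t=0$, so that the rows of $P$ sum to one. Summing over mortal $\ell$, expanding the square, and using $\mu P\le\mu$ gives

$$\sum_{\ell,\ell'}\mu(\ell)P(\ell,\ell')\big(t(\ell)-t(\ell')\big)^2\le2\sum_\ell\mu(\ell)t(\ell)\le2Mt_{\max}.$$

A shortest path from a maximizer of $t$ to the merged state has at most $M$ arcs, each of weight at least $\alpha$. By Cauchy–Schwarz, the left side is at least $\alpha t_{\max}^2/M$. Thus $t_{\max}\le2M^2/\alpha$, and $C^\gamma$ changes by at most $2GM^2/\alpha$ across a mortal link.

Suppose $(s,I')$ is reachable from $(s,I)$. Then $I'=\varphi(I)$ for the nondecreasing map $\varphi$ associated with some closed walk. If $I\le y<I'$, then $\varphi(y)\ge y+1$, so

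$$\varphi^n(y)\le\varphi^n(y+1)\le\varphi^{n+1}(y)\qquad(n\ge0).$$

The bounded nondecreasing sequence $\varphi^n(y)$ is eventually constant. Hence the link $(y,y+1)$ is mortal. The case $I'<I$ is symmetric. It follows that $|C^\gamma_s(I')-C^\gamma_s(I)|\le2GM^3/\alpha$.

From a reachable pair in another world, run until the first visit to world $s$, at time $\vartheta$. The cost accumulated before that time lies in $[0,G\vartheta]$. So does the loss $(1-\gamma^\vartheta)C^\gamma_s$ caused by discounting the continuation. Thus every pair reachable from $(s,I)$ has discounted cost within

$$\Delta:=2GM^3/\alpha+GH'$$

of $C^\gamma_s(I)$.

Finally, the Cesàro limit $P^*$ of the policy's own transition matrix satisfies $\rho=P^*g=P^*(1-\gamma)C^\gamma$. So $\rho_s(I)$ is an average of $(1-\gamma)C^\gamma$ over reachable pairs, which proves the lemma. ∎

*Proof of Theorem 3.2.* For each $\gamma<1$, some integer threshold policy is optimal. This follows from Lemma 6.1 and from Lemma 6.2 with $\tau=0$, taking every integer in $X_s$ as a breakpoint.

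There are finitely many such policies, so one is optimal along a sequence $\gamma\to1$. It is average-optimal, because the upper limit of the Abel means of any policy's expected costs is at most the upper limit of their Cesàro means. Applying Lemma 7.1 to it shows that the discounted optimum $z^\gamma$ satisfies, for every $\gamma$,

$$(1-\gamma)z^\gamma\le\rho^*+(1-\gamma)\Delta.$$

Take $1-\gamma=\eta/(4\Delta)$, and apply Proposition 6.3 to the discounted program with tolerances $\epsilon$ and $1$. By Lemma 7.1, the returned policy satisfies

$$\rho\le\tilde\rho:=(1-\gamma)(\tilde z+\Delta)\le(1+\epsilon)(\rho^*+\eta/4)+\eta/2\le(1+\epsilon)\rho^*+\eta.\qquad∎$$

### 7.2 Continuous states and vector actions

*Proof of Theorem 3.3.* Since $z$ is $\Lambda$-Lipschitz, $\mathcal T_\Lambda z=z$. Thus $z$ is also the optimal cost for $\mathcal T_\Lambda$. Apply Theorem 5.1 with additive tolerance $\eta/(3H)$. By (2),

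$$z\le v+\eta/3\le(1+\epsilon)z+2\eta/3.$$

Evaluate $v_s(I)+\eta/3$ from above, within $\eta/3$. ∎

## 8 Concluding remarks and future research

For univariate convex programs with additive cycles, approximation error need not accumulate with the number of periods. Our algorithm uses the ellipsoid method and has a running time of high degree. We claim no speedup for explicitly listed finite horizons.

Two questions remain open. First, does part (a) of Theorem 3.1 hold without Condition 3? Our hardness result rules out only part (b). Second, is there a similar scheme for stationary data and a *deterministic* horizon written in binary? The horizons treated here are generated by an explicitly given chain.

## Appendix: Hardness results

### A.1 General integer cycles

We reduce from the following problem, which is NP-complete [Lag85].

**Problem: Good simultaneous approximation.**
*Instance:* Positive integers $a_1,\dots,a_n,b,N$ and an integer $0\le d<b$.
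*Question:* Are there integers $t_0,\dots,t_n$ with $1\le t_0\le N$ and $|a_it_0-bt_i|\le d$ for all $i\ge1$?

*Proof of Theorem 3.4(a).* Every solution has $0\le t_i\le a_iN+1$. Write the constraints as $bt_i+d\ge a_it_0$ and $a_it_0+d\ge bt_i$. Express the multiples on the right by repeated doubling and addition, using auxiliary variables and one variable fixed to zero. This gives an equivalent integer system of polynomial size. Each variable $t_p$ has a prescribed nonempty range within $[0,M]$, for some $M$ of polynomial bit length. Every other constraint has the form

$$\alpha t_p+d'\ge t_q+t_{q'},\qquad\alpha\ge1,\ d'\ge0.\tag{8}$$

Construct the following worlds.

- A start world leads to each variable world, with state $M$.
- In the world of variable $p$, the action $x$ is chosen from the range of $t_p$. One outcome leads to a terminal world with state $x-I$. For each constraint with $t_p$ on the left, another outcome leads to that constraint's world with state $x$.
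- In the world of constraint (8), the state and the action lie in $[0,M]$. Its outcomes lead to world $q$ with state $x$, and to world $q'$ with state $\alpha I+d'-x$.
- The terminal world charges $I^+$ and stops.

There are no other costs. In each nonterminal world the outcomes are equally likely and have total probability $1/2$. Choose the state intervals of the variable worlds, and then that of the terminal world, large enough to contain all incoming states. Conditions 1 and 2 hold.

Given a solution of the system, choose $x=t_p$ in variable world $p$, and $x=t_q$ in the world of (8). World $p$ is then always entered with state at least $t_p$, so the cost is zero.

Conversely, take a zero-cost stationary policy. Let $t_p$ be the least action it takes with positive probability in world $p$. In variable worlds, each action taken is at most the current state. The world of (8) is reached with state $t_p$. If $x$ is the action there, then $t_q\le x$ and $t_{q'}\le\alpha t_p+d'-x$. Adding these inequalities gives (8). Hence $z^*=0$ exactly when the instance has a solution. ∎

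### A.2 Monotone programs

*Proof of Theorem 3.4(b).* Take one world with states $0,\dots,N$, where $N\ge8$, a single action, and continuation probability $1-1/N$. Thus $H=N$. State $N$ costs one, and all other states cost zero.

With $f(I)=\min\{I+1,N\}$, the cost from state 0 is $N(1-1/N)^N\ge N/4>1$. For any $i<N$, changing the single value $f(i)$ to $i$ keeps $f$ nondecreasing and makes that cost zero. An algorithm returning a number in $[z^*,2z^*+1]$ must distinguish the original instance from each modified one. It must therefore query all $N$ values $f(0),\dots,f(N-1)$. ∎
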